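\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\fl}[2]{\lfloor #1,#2\rfloor}
\newcommand{\RR}{\mathbb R}
\newcommand{\To}{\rightrightarrows}
\newcommand{\ic}{{}^{ic}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wcl}[1]{\overline{#1}^{\,w^*}}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\pr}{pr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
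\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\begin{document}

\title{\sffamily Maximal monotone operators that satisfy\\
Z\u{a}linescu's hypothesis with every partner}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $A$ be a maximal monotone operator on a reflexive Banach space. We show that
$\conv[\gra A-\gra(-B)]$ has closed affine hull and nonempty intrinsic core for every
maximal monotone $B$ if and only if $A$ satisfies an inequality of G\r{a}rding type.
If the inequality fails, then each point outside $\gra A$ also lies outside
$\gra A-\gra(-B)$ for some maximal monotone linear relation $B$. On a nonreflexive
space, this last conclusion holds for every maximal monotone $A$. In reflexive spaces
we also determine the operators $A$ for which the closures in Yao's affine hull
formula can be removed for every $B$.
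\end{abstract}

\section{Introduction}

In this note $X\neq\{0\}$ is a real Banach space, paired with $X^*$ by
$\scal{\cdot}{\cdot}$. Reflexivity is assumed only where it is stated. Our notation
mostly follows \cite{Yao}. Let $E:=X\times X^*$, normed by
$\|(x,x^*)\|^2:=\|x\|^2+\|x^*\|^2$. For $a=(x,x^*)$ and $b=(y,y^*)$ put
\[
q(a):=\scal{x}{x^*},\qquad \fl{a}{b}:=\scal{x}{y^*}+\scal{y}{x^*},
\]
so that $q(a+b)=q(a)+\fl{a}{b}+q(b)$. We use $\fl{\cdot}{\cdot}$ to identify $E^*$ with
$X^{**}\times X^*$. Then $E\subseteq E^*$ isometrically, with equality exactly when $X$
is reflexive. For $S\subseteq E$, we write $\wcl{S}$ for its weak$^*$ closure in $E^*$, and
$S^\perp:=\{e\in E\mid \fl{e}{s}=0\ \forall s\in S\}$. The closed unit ball of a
subspace $Y$ is $\mathbb B_Y$.

An operator $A\colon X\To X^*$ with graph $\gra A\subseteq E$ is \emph{monotone} when
$q(a-b)\geq0$ for all $a,b\in\gra A$. It is \emph{maximal monotone} when, in addition,
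no strictly larger graph has this property. It is a \emph{linear relation} when
$\gra A$ is a linear subspace. Its \emph{Fitzpatrick function} \cite{Fitz} is
\[
F_A(e):=\sup_{a\in\gra A}\big(\fl{e}{a}-q(a)\big)=q(e)-\inf_{a\in\gra A}q(e-a).
\]
For reflexive $X$, a \emph{representative} of $A$ is a lower semicontinuous convex
function $F$ on $E$ such that $F\geq q$, $F^*\geq q$ and $\gra A=\{F=q\}$. We put
$\widehat F(x,x^*):=F(x,-x^*)$.

The \emph{intrinsic core} of a set $C$ is its algebraic interior relative to the affine
hull $\aff C$. The symbol $\ic C$ denotes the intrinsic core when $\aff C$ is closed, and
the empty set otherwise. A point $c$ of a convex set $C$ lies in $\ic C$ exactly when
$\cone(C-c)$ is a closed subspace. Finally, let
\[
D(A,B):=\gra A-\gra(-B).
\]
Thus $(x,x^*)\in D(A,B)$ means that $x^*\in A(x+y)+By$ has a solution $y$.

Let $X$ be reflexive and let $A,B$ be maximal monotone. Following work of Borwein
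\cite{Bor}, Z\u{a}linescu \cite{Zali} proved that $\ic D(A,B)=\ic[\conv D(A,B)]$. He
asked whether the hypothesis
\begin{equation}\label{hyp}
\ic[\conv D(A,B)]\neq\varnothing
\end{equation}
implies $\ic[\dom F_A-\dom\widehat{F_B}]\neq\varnothing$. Yao \cite{Yao} showed that it
does, by way of the formula
\begin{equation}\label{yao}
\overline{\aff D(A,B)}=\overline{\aff\big[\dom F_A-\dom\widehat{F_B}\big]}.
\end{equation}
In finite dimensions \eqref{hyp} is automatic (compare \cite[Remark~2.6]{Yao}) and the
closures in \eqref{yao} are superfluous. We ask which operators retain these features in
infinite dimensions:
\begin{quote}
\emph{For which $A$ does \eqref{hyp} hold for every $B$? For which $A$ does \eqref{yao}
hold without closures for every $B$?}
\end{quote}

We answer both questions in reflexive spaces. By Theorem~\ref{main}, the first property
is equivalent to a G\r{a}rding inequality on $\gra A$. By Theorem~\ref{affine}, the
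second holds exactly when $\aff\dom F_A$ has finite codimension. In both cases it
suffices to test with linear relations $B$, although $A$ may be nonlinear. If the
G\r{a}rding inequality fails, then any prescribed point outside $\gra A$ can be excluded
from $D(A,B)$ by a linear $B$. Theorem~\ref{nonrefl} shows that in a nonreflexive space
this can be done for every $A$. Theorem~\ref{coercive} then gives a necessary and
sufficient coercivity condition for the existence of a point outside $\gra A$ that lies in
$D(A,B)$ whenever $0\in B0$.

Besides \cite{Zali,Yao}, the closest earlier result known to us is a sufficient condition
of Mart\'{\i}nez-Legaz \cite{ML}: if $X$ is reflexive and $F_A$ is finite everywhere, then
$D(A,B)=E$ for every maximal monotone $B$. Most of our work goes into necessity. A linear
result in a similar spirit is the theorem of Arendt, Chalendar and Eymard \cite{ACE} that
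convergence of all Galerkin schemes for a form on a Hilbert space forces essential
coercivity.

\section{Main results}

\begin{definition}
A convex subset $C$ of a Banach space is \emph{thick} if $\ic C\neq\varnothing$ and
$\aff C$ has finite codimension. An operator $A\colon X\To X^*$ satisfies a
\emph{G\r{a}rding inequality} if there are $r>0$, $\gamma\geq0$ and $g_1,\dots,g_j\in E$
such that
\begin{equation}\label{gar}
r\|a\|\leq q(a)+\sum_{i=1}^j|\fl{g_i}{a}|+\gamma,\qquad\forall a\in\gra A.
\end{equation}
\end{definition}

Closed thick sets are the compactly epi-Lipschitzian convex sets of \cite{BLM}; we shall
not need this.

\begin{fact}[Fitzpatrick]\label{F:fitz}
\emph{(See \cite[Corollary~3.9 and Proposition~4.2]{Fitz}.)}
Let $A\colon X\To X^*$ be maximal monotone. Then $F_A\geq q$, with equality exactly on
$\gra A$. If $X$ is reflexive, then $F_A$ is a representative of $A$.
\end{fact}

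\begin{fact}[Z\u{a}linescu; Yao]\label{F:yao}
\emph{(See \cite{Zali} and \cite[Theorems~2.4 and~2.8]{Yao}.)}
Let $X$ be reflexive, and let $A,B\colon X\To X^*$ be maximal monotone with
representatives $F_1,F_2$. Then \eqref{yao} holds, and
\[
\ic\big[\dom F_1-\dom\widehat{F_2}\big]=\ic[\conv D(A,B)]=\ic D(A,B).
\]
\end{fact}

\begin{lemma}\label{L:thick}
Let $C\subseteq E$ be thick and let $C'\subseteq E$ be nonempty and convex. Then $C-C'$
is thick. If $C'$ is a linear subspace, then $\ic C\subseteq\ic[C-C']$.
\end{lemma}

\begin{proof}
Let $c\in\ic C$ and $Y:=\cone(C-c)$, and let $\pi$ be the quotient map onto the
finite-dimensional space $E/Y$. Choose $c'\in C'$ with $\pi c'$ in the relative interior
of $\pi(C')$; if $C'$ is a subspace, take $c'=0$. Then
\[
\cone\big(C-C'-(c-c')\big)=Y-\cone(C'-c')
\]
is the preimage under $\pi$ of a subspace. So it is a closed subspace of finite
codimension.
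\end{proof}

\begin{lemma}\label{L:ext}
Let $S\subseteq E$ be a subspace on which $q=0$. Let $c\in S^\perp$ satisfy $c=0$ or
$q(c)>0$. Then there is a maximal monotone linear relation $L$ with
$S\subseteq\gra(-L)\subseteq S^\perp\cap\{c\}^\perp$.
\end{lemma}

\begin{proof}
By Zorn's lemma, choose $M$ maximal among the subspaces with
$S\subseteq M\subseteq\{c\}^\perp$ on which $q\leq0$. For $m\in M$ and $s\in S$ we have
$q(m)+t\fl{m}{s}\leq0$ for all $t\in\RR$. Hence $M\subseteq S^\perp$.

Every point of $E$ has the form $e+tc$ with $e\in\{c\}^\perp$. Suppose that
\[
q(e+tc-m)=q(e-m)+t^2q(c)\leq0,\qquad\forall m\in M.
\]
Then $q\leq0$ on $M+\RR e$, so $e\in M$. Taking $m=e$ gives $tc=0$. Thus the linear
relation $L$ defined by $\gra(-L)=M$ is maximal monotone.
\end{proof}

\begin{lemma}\label{L:sel}
Let $V\subseteq E$, $z\in\wcl{V}$ and $\delta>0$, and let $\Gamma\subseteq E$ be finite.
Then there is $e\in E$ with $\dist(e,V)<\delta$ and $\fl{g}{e}=\fl{g}{z}$ for all
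$g\in\Gamma$.
\end{lemma}

\begin{proof}
We may assume that $\Gamma$ is linearly independent. The weak$^*$ continuous map
$T\colon E^*\to\RR^\Gamma$, $Tu:=(\fl{g}{u})_{g\in\Gamma}$, then has a linear right
inverse $R\colon\RR^\Gamma\to E$. Choose $v\in V$ with $\|R(Tz-Tv)\|<\delta$ and put
$e:=v+R(Tz-Tv)$.
\end{proof}

The next lemma is our main tool. It perturbs unit vectors on which $q$ is small so that
$q$ vanishes on their span, while controlling the first and second order terms of the
perturbation.

\begin{lemma}\label{L:skew}
For each $n\geq1$, let $U_n$ be a set of unit vectors of $E$ such that $0\in\wcl{U_n}$
and $|q|\leq2/n$ on $U_n$. Let $p\in E$ and $\theta\in\RR$. Then there are $c\in E$,
integers $n_k\to\infty$, and vectors $v_k\in U_{n_k}$ and $w_k,s_k\in E$ such that, with
$\eps_k:=n_k^{-1/3}$, the following hold.
\begin{enumerate}
\item $q(c)=q(p)$, and $c=p$ if $\theta=0$.
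\item $\fl{s_k}{s_l}=0$, $\fl{c}{s_k}=(\theta-2q(p))\eps_k$, $\fl{w_k}{s_k}=1$ and
$\|w_k\|\leq8$ for all $k,l$.
\item $s_k=v_k-\eps_kc-\eps_k^2(q(p)-\theta)w_k+o(\eps_k^2)$ in norm.
\item If $X$ is reflexive, then $s_k\to0$ weakly.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $\eps_k:=1/(k+1)!$ and $n_k:=\eps_k^{-3}$. We construct $u_k,v_k,w_k$ and
increasing finite sets $\Gamma_k\subseteq\mathbb B_E$ by induction. At step $k$, let $E_k$
be the span of the vectors $(x,0)$ and $(0,x^*)$, where $(x,x^*)$ runs through
$p,u_1,\dots,u_{k-1}$. Since $E_k$ is finite-dimensional, we can choose $\Gamma_k$ so that
$\max_{g\in\Gamma_k}\fl{g}{e}\geq\|e\|/2$ for all $e\in E_k$. Then
\begin{equation}\label{norming}
\|u-e\|\geq\|e\|/2,\qquad\forall u\in\Gamma_k^\perp,\ \forall e\in E_k.
\end{equation}
By Lemma~\ref{L:sel}, there are $v_k\in U_{n_k}$ and
\[
u_k\in\big(\Gamma_k\cup\{p\}\cup\{u_l,w_l\mid l<k\}\big)^\perp
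\quad\text{with}\quad\|u_k-v_k\|<\eps_k^3.
\]
By \eqref{norming}, $3\dist(u_k,E_k)\geq\|u_k\|\geq7/8$. The norm of $\fl{\cdot}{u_k}$
on $E_k^\perp$ equals $\dist(u_k,E_k)$, so it exceeds $1/4$. Hence there is
$(y,y^*)\in E_k^\perp$ of norm at most $4$ whose pairing with $u_k$ is $1$. Both $(y,0)$
and $(0,y^*)$ lie in $E_k^\perp$, and one of them has pairing at least $1/2$ with $u_k$.
Rescale it to get $w_k\in E_k^\perp$ with $\fl{w_k}{u_k}=1$ and $\|w_k\|\leq8$. This
completes the induction.

A weak cluster point $u\in E$ of $(u_k)$ lies in every $\Gamma_k^\perp$ and in the norm
closure of the subspace $\bigcup_kE_k$. So $u=0$ by \eqref{norming}. Thus $u_k\to0$
weakly if $X$ is reflexive.

Pass to a subsequence, and relabel, so that the $w_k$ all lie in $X\times\{0\}$ or all lie
in $\{0\}\times X^*$. We now have
\[
\fl{u_k}{w_l}=\delta_{kl},\qquad\fl{w_k}{w_l}=\fl{p}{w_k}=\fl{p}{u_k}=0,\qquad
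\fl{u_k}{u_l}=0\quad(k\neq l).
\]
Also $q(u_k)=O(\eps_k^3)$ and $\sum_{l>k}\eps_l=o(\eps_k)$. Put
\[
c:=p+\theta\sum_l\eps_lw_l,\qquad e_k:=u_k-\eps_kc.
\]
Then (i) holds, $\fl{c}{w_k}=0$, $\fl{c}{u_k}=\theta\eps_k$ and
$\fl{e_k}{w_l}=\delta_{kl}$. Moreover,
\[
q(e_k)=q(u_k)+(q(p)-\theta)\eps_k^2,\qquad
\fl{e_k}{e_l}=2(q(p)-\theta)\eps_k\eps_l\quad(k\neq l).
\]
Define
\[
s_k:=e_k-q(e_k)w_k-\sum_{l>k}\fl{e_k}{e_l}w_l.
\]
Then $q(s_k)=q(e_k)-q(e_k)=0$, and $\fl{s_k}{s_l}=\fl{e_k}{e_l}-\fl{e_k}{e_l}=0$ for
$k<l$. Also $\fl{w_k}{s_k}=1$ and $\fl{c}{s_k}=\fl{c}{e_k}=(\theta-2q(p))\eps_k$. This
proves (ii). The estimates above give (iii), and (iv) follows from $\|s_k-u_k\|\to0$.
\end{proof}

We now fix some notation for a maximal monotone operator $A$ with graph $G:=\gra A$.
Translating $G$ translates $\dom F_A$ and every $D(A,B)$ by the same vector. It also
preserves the existence of an inequality \eqref{gar}: add the translation vector to the
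$g_i$ and enlarge $\gamma$. So we may assume $0\in G$. Then $q\geq0$ on $G$ and
$F_A\geq F_A(0)=0$. If a point $p\notin G$ is given, then maximality lets us choose the
translation so that
\begin{equation}\label{normal}
0\in G\quad\text{and}\quad q(p)<0.
\end{equation}
In that case,
\begin{equation}\label{key}
m\in G-p,\quad q(m)\leq0\quad\Longrightarrow\quad
\fl{m}{p}=q(m+p)-q(m)-q(p)\geq-q(p)>0.
\end{equation}
Note that $p\in D(A,B)$ means that $G-p$ meets $\gra(-B)$.

When $0\in G$, we put $K:=\{e\in\mathbb B_E\mid F_A(e)\leq1\}$ and, for $H\subseteq G$,
\[
W_n(H):=\big\{a/\|a\|\ \big|\ a\in H,\ \|a\|\geq n(1+q(a))\big\},\qquad
Z(H):=\bigcap_{n\geq1}\wcl{W_n(H)}.
\]
The set $Z(H)$ is weak$^*$ compact, and may be empty. Convexity of $F_A$ gives
$W_n(G)\subseteq K$. Since $\fl{b}{a}\leq q(a)+q(b)$ for $a,b\in G$, we also have
\begin{equation}\label{barrier}
0\leq q(u)\leq\frac1n\quad\text{and}\quad\fl{b}{u}\leq\frac{1+q(b)}{n},
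\qquad\forall u\in W_n(G),\ \forall b\in G.
\end{equation}

\begin{lemma}\label{L:gar}
Let $A\colon X\To X^*$ be maximal monotone with $0\in G$. Then $A$ satisfies a
G\r{a}rding inequality if and only if $0\notin Z(G)$.
\end{lemma}

\begin{proof}
If \eqref{gar} holds, then $\sum_i|\fl{g_i}{u}|\geq r-(1+\gamma)/n$ on $W_n(G)$. So
$0\notin Z(G)$. Conversely, if $0\notin Z(G)$, there are $n$ and $g_1,\dots,g_j\in E$ with
$\sum_i|\fl{g_i}{u}|\geq1$ on $W_n(G)$. Each $a\in G$ then satisfies
$\|a\|\leq\sum_i|\fl{g_i}{a}|$ or $\|a\|<n(1+q(a))$. So \eqref{gar} holds with $r=1/n$
and $\gamma=1$.
\end{proof}

\begin{proposition}\label{P:bad}
Let $A\colon X\To X^*$ be maximal monotone, and assume \eqref{normal} and $0\in Z(G)$.
Then there is a maximal monotone linear relation $L$ with $p\notin D(A,L)$. If $X$ is
reflexive, then $L$ can be chosen so that also $\ic[\conv D(A,L)]=\varnothing$.
\end{proposition}

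\begin{proof}
Apply Lemma~\ref{L:skew} with $U_n=W_n(G)$ and $\theta=0$, so that
\begin{equation}\label{expand}
s_k=v_k-\eps_kp-\eps_k^2q(p)w_k+o(\eps_k^2).
\end{equation}
Let $L$ be given by Lemma~\ref{L:ext} for $S=\spa\{s_k\mid k\geq1\}$, and put
$M:=\gra(-L)$. Thus $S\subseteq M\subseteq S^\perp$.

Suppose that $m=a-p\in M$ for some $a\in G$. By \eqref{barrier} and \eqref{expand},
\[
-2q(p)\eps_k=\fl{p}{s_k}=\fl{a}{s_k}\leq-\eps_k\fl{a}{p}+O(\eps_k^2).
\]
Dividing by $\eps_k$ and taking the limit gives $\fl{m}{p}=\fl{a}{p}-2q(p)\leq0$. This
contradicts \eqref{key}. Hence $p\notin D(A,L)$.

Now let $X$ be reflexive, and suppose that $d\in\ic[\conv D(A,L)]$. Then
$Y:=\aff D(A,L)$ is a closed subspace containing $G$ and $M$, hence all $v_k$ and $s_k$.
By \eqref{expand}, $Y$ contains $p=\lim_k(v_k-s_k)/\eps_k$. So it also contains
\[
y_k:=\frac{v_k-\eps_kp-s_k}{\eps_k^2q(p)}=w_k+o(1).
\]
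Thus $\fl{y_k}{s_k}\to1$, and $\|y_k\|\leq9$ for large $k$.

Put $D_n:=\conv(G\cap n\mathbb B_E)-M$. Then $Y=\bigcup_{i,n\geq1}i(D_n-d)$. By Baire's
theorem, some $\overline{D_n}$ contains a ball $d_0+9\rho\mathbb B_Y$ with $\rho>0$. Since
$M\subseteq S^\perp$, \eqref{barrier} gives, for large $k$,
\[
\fl{d_0}{s_k}+\rho\fl{y_k}{s_k}\leq\sup_{e\in D_n}\fl{e}{s_k}
\leq(1+n^2)\eps_k^3+n\|s_k-v_k\|.
\]
As $s_k\to0$ weakly, the left side tends to $\rho$. The right side tends to $0$, a
contradiction.
\end{proof}

\begin{proposition}\label{P:good}
Let $A\colon X\To X^*$ be maximal monotone with $0\in G$ and
$Z(G)\subseteq E\setminus\{0\}$. Then $N:=\{z\in G^\perp\mid q(z)=0\}$ is a
finite-dimensional subspace, and there are $e_0\in E$ and $\rho>0$ such that
\begin{equation}\label{ball}
e_0+\rho\mathbb B_{N^\perp}\subseteq K\subseteq\dom F_A\subseteq N^\perp.
\end{equation}
In particular, $\dom F_A$ is thick.
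\end{proposition}

\begin{proof}
For $z\in N$ and $a,b\in G$ we have $q(a+z-b)=q(a-b)\geq0$. By maximality, $G+N=G$, and
so $N\subseteq G$. Hence $\fl{\cdot}{\cdot}$ vanishes on $N\times N$, and $N$ is a
subspace. The inclusion $N\subseteq G$ also gives $\dom F_A\subseteq N^\perp$.

By Lemma~\ref{L:gar}, \eqref{gar} holds. Applying it to large multiples of $z\in N$ gives
$r\|z\|\leq\sum_i|\fl{g_i}{z}|$. So $N$ is finite-dimensional, and some of the functionals
$\fl{g_i}{\cdot}$ restrict to a basis of its dual. Let $E_1\subseteq E$ be their common
kernel, and put $H:=G\cap E_1$. Then $E=E_1\oplus N$ and $G=H+N$. The functionals are
weak$^*$ continuous, so $Z(H)\subseteq E_1\setminus\{0\}$.

Let $z\in Z(H)$. By \eqref{barrier}, $\fl{b}{z}\leq0$ for all $b\in G$. We claim that the
inequality is strict for some $b$. Otherwise $z\in G^\perp$. The functional
$\fl{z}{\cdot}$ is weak$^*$ continuous because $z\in E$. It vanishes on $W_1(H)$, hence
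at $z$. Thus $q(z)=0$ and $z\in N\cap E_1=\{0\}$, a contradiction.

By compactness of $Z(H)$, finitely many such points $b$ suffice. Their average
$v\in\conv G$ satisfies $\fl{v}{\cdot}<-\eta$ on $Z(H)$ for some $\eta>0$. (If $Z(H)$ is
empty, take $v=0$ and $\eta=1$.) The compact sets $\wcl{W_n(H)}$ decrease to $Z(H)$, so
$\fl{v}{\cdot}<-\eta$ on $W_n(H)$ for some $n$. Choose $t>0$ with
$t(\|v\|+\eta)\leq1/n$, and put $e_0:=tv\in N^\perp$ and $\rho:=t\eta$. Then
\[
\fl{e_0}{a}+\rho\|a\|\leq1+q(a),\qquad\forall a\in H.
\]
Indeed, the left side is negative if $\|a\|\geq n(1+q(a))$, and it is always at most
$\|a\|/n$.

Finally, let $e\in e_0+\rho\mathbb B_{N^\perp}$. Then $\|e\|\leq1$, and for $a\in H$ and
$z\in N$,
\[
\fl{e}{a+z}-q(a+z)=\fl{e}{a}-q(a)\leq1.
\]
Hence $e\in K$.
\end{proof}

We can now answer the first question.

\begin{theorem}\label{main}
Let $X$ be reflexive and let $A\colon X\To X^*$ be maximal monotone. The following are
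equivalent.
\begin{enumerate}
\item $\ic[\conv D(A,B)]\neq\varnothing$ for every maximal monotone $B$.
\item $\ic[\conv D(A,L)]\neq\varnothing$ for every maximal monotone linear relation $L$.
\item $A$ satisfies a G\r{a}rding inequality.
\item $\dom F_A$ is thick.
\end{enumerate}
If they hold, then $\ic[\dom F_A]\subseteq D(A,L)$ for every maximal monotone linear
relation $L$. If they fail, then for every $p\notin\gra A$ there is a maximal monotone
linear relation $L$ with
\[
p\notin D(A,L)\quad\text{and}\quad\ic[\conv D(A,L)]=\varnothing.
\]
When $X$ is infinite-dimensional, \textup{(i)--(iv)} are also equivalent to:
\begin{enumerate}\setcounter{enumi}{4}
\item Some $p\notin\gra A$ lies in $D(A,L)$ for every maximal monotone linear relation $L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i)$\Rightarrow$(ii). Suppose that (iii) fails, and let $p\notin\gra A$. Such
points exist because $X\neq\{0\}$. We may assume \eqref{normal}. Then Lemma~\ref{L:gar}
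and Proposition~\ref{P:bad} give $L$ as in the displayed assertion. In particular,
(ii)$\Rightarrow$(iii) and (v)$\Rightarrow$(iii).

Since $E^*=E$, Lemma~\ref{L:gar} and Proposition~\ref{P:good} give
(iii)$\Rightarrow$(iv).

Assume (iv). By Lemma~\ref{L:thick}, $\dom F_A-\dom\widehat{F_B}$ is thick, so (i) follows
from Fact~\ref{F:yao}. If $L$ is a maximal monotone linear relation, then
$F_L(te)=t^2F_L(e)$ for $t\neq0$. So the convex set $\dom\widehat{F_L}$ is a subspace.
The same lemma and fact then give $\ic[\dom F_A]\subseteq D(A,L)$.

Finally, assume (iv) and let $X$ be infinite-dimensional. Take $e\in\ic[\dom F_A]$ and put
$Y:=\cone(\dom F_A-e)$. For a biorthogonal system $(x_i,x_i^*)_{i\leq n}$, the form $q$ is
negative definite on the span of the vectors $(x_i,-x_i^*)$. Taking $n$ greater than the
codimension of $Y$, we find $y\in Y$ with $q(y)<0$. For small $t>0$, both $e$ and $e+ty$
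lie in $\ic[\dom F_A]$. They cannot both lie in $\gra A$. Hence (v) holds.
\end{proof}

\begin{corollary}\label{C:ex}
Let $X$ be reflexive.
\begin{enumerate}
\item Let $f$ be a proper lower semicontinuous convex function on $X$, and let
$A=\partial f$. Then \eqref{hyp} holds for every maximal monotone $B$ if and only if
$\dom f$ and $\dom f^*$ are both thick.
\item Let $X$ be a Hilbert space and let $A$ be a bounded linear monotone operator. Then
\eqref{hyp} holds for every maximal monotone $B$ if and only if $A+A^*$ is a Fredholm
operator.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): The function $F_1(x,x^*):=f(x)+f^*(x^*)$ is a representative of $A$. If $\dom f$ and
$\dom f^*$ are thick, then so is $\dom F_1$, and we apply Lemma~\ref{L:thick} and
Fact~\ref{F:yao}. Conversely, suppose that \eqref{hyp} always holds. Then
$\dom F_A-\dom\widehat{F_B}$ is thick by Theorem~\ref{main} and Lemma~\ref{L:thick}. A
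convex set with nonempty intrinsic core has the same affine hull as that core. So
$\dom F_1-\dom\widehat{F_B}$ is thick, by Fact~\ref{F:yao}. For $\gra B=\{0\}\times X^*$
this set is $\dom f\times X^*$, and for $B=0$ it is $X\times\dom f^*$.

(ii): Put $R:=A+A^*$. Then
\[
F_A(x,x^*)=\sup_{y\in X}\big(\scal{y}{x^*+A^*x}-\tfrac12\scal{y}{Ry}\big)
\]
is finite exactly when $x^*+A^*x\in\ran R^{1/2}$. So $\dom F_A$ is thick exactly when
$\ran R^{1/2}$ is closed and of finite codimension, that is, when $R$ is Fredholm.
\end{proof}

For the second question we need one more known result. Here $\pr$ denotes the projection
onto the first factor.

\begin{fact}[Simons and Z\u{a}linescu]\label{F:sum}
\emph{(See \cite{SZ} or \cite[Section~24]{Si}.)}
Let $T_1,T_2$ be maximal monotone operators on a reflexive Banach space. If
$\bigcup_{\lambda>0}\lambda[\pr\dom F_{T_1}-\pr\dom F_{T_2}]$ is a closed subspace, then
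$T_1+T_2$ is maximal monotone. In particular, $\dom T_1\cap\dom T_2\neq\varnothing$.
\end{fact}

\begin{theorem}\label{affine}
Let $X$ be reflexive and let $A\colon X\To X^*$ be maximal monotone. The following are
equivalent.
\begin{enumerate}
\item $\aff D(A,B)$ is closed for every maximal monotone $B$.
\item $\aff D(A,B)=\aff[\dom F_A-\dom\widehat{F_B}]$ for every maximal monotone $B$.
\item The equality in \textup{(ii)} holds for every maximal monotone linear relation $B$.
\item $\aff\dom F_A$ has finite codimension in $E$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $0\in G$. The set $K$ is convex and weakly compact, and
\begin{equation}\label{absorb}
\frac{e}{1+\|e\|+F_A(e)}\in K,\qquad\forall e\in\dom F_A.
\end{equation}
So $V:=\aff\dom F_A$ equals $\spa K$. The implication (i)$\Rightarrow$(ii) follows from
\eqref{yao}, and (ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(iv): Suppose that $V$ has infinite codimension, and put
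\[
U_n:=\Big\{u\in E\ \Big|\ \|u\|=1,\ \sup_{e\in K}|\fl{e}{u}|\leq1/n\Big\}.
\]
We check the hypotheses of Lemma~\ref{L:skew}. If $0\notin\wcl{U_n}$, then
$U_n\cap E_0^\perp=\varnothing$ for some finite-dimensional subspace $E_0$. The support
function of the closed convex set $K-K+E_0$ is then at least $\|\cdot\|/n$. So this set
contains $\frac1n\mathbb B_E$, and $V+E_0=E$, a contradiction.

Next, let $u\in U_n$. By \eqref{absorb}, $\fl{e}{nu}\leq1+\|e\|+F_A(e)$ for all $e\in E$.
By Fenchel duality, there is $h\in\mathbb B_E$ with $\fl{e}{nu-h}\leq1+F_A(e)$ for all
$e\in E$. Taking $e\in G$ gives $F_A(nu-h)\leq1$, and so $(nu-h)/(n+1)\in K$. Hence
$|\fl{nu-h}{u}|\leq2$, which yields $|q(u)|\leq2/n$.

Apply Lemma~\ref{L:skew} with $q(p)=1$ and $\theta=2$. Then $q(c)=1$ and $c\in S^\perp$,
where $S:=\spa\{s_k\mid k\geq1\}$. Lemma~\ref{L:ext} gives a maximal monotone linear
relation $L$ with $M:=\gra(-L)\subseteq S^\perp\cap\{c\}^\perp$. We have
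\[
\widehat{F_L}(c)=\sup_{m\in M}\big(q(m)-\fl{c}{m}\big)=0.
\]
So, by (iii), $c=a-m$ for some $a\in\spa G$ and $m\in M$. Since $a\in\spa K$, we have
$\fl{a}{v_k}=O(\eps_k^3)$. Therefore
\[
0=\fl{c+m}{s_k}=\fl{a}{s_k}=-\eps_k\fl{a}{c}+O(\eps_k^2).
\]
Thus $\fl{a}{c}=0$. But $\fl{a}{c}=\fl{c+m}{c}=2$, a contradiction.

(iv)$\Rightarrow$(i): With unit ball $K-K$, the space $V$ is a Banach space continuously
embedded in $E$. As it has finite codimension, it is closed by the open mapping theorem.
Let $B$ be maximal monotone and put $C:=\dom F_A-\dom\widehat{F_B}$. The subspace
$Y:=\cone(C-C)$ contains $V$, so it is closed. Hence $\aff C$ is closed.

Consider the linear bijection $\Phi(a,m):=(a-m,\frac12(a+m))$ of $E\times E$. Define
$T\colon E\To E^*=E$ by $\gra T:=\Phi(G\times\gra(-B))$. Since
$\fl{a-m}{\frac12(a+m)}=q(a)-q(m)$, we get
\[
F_T(\Phi(e,e'))=F_A(e)+\widehat{F_B}(e')\geq q(e)-q(e').
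\]
By Fact~\ref{F:fitz}, equality holds exactly when $\Phi(e,e')\in\gra T$. So $T$ is maximal
monotone, $\dom T=D(A,B)$ and $\pr\dom F_T=C$.

Let $y\in\frac12(C-C)$. Then $\frac12(C-C)\subseteq C-(C+y)\subseteq Y$. Applying
Fact~\ref{F:sum} to $T$ and $T(\cdot-y)$ gives $y\in D(A,B)-D(A,B)$. Since
$D(A,B)\subseteq C$, it follows that $\aff D(A,B)=\aff C$, which is closed.
\end{proof}

\begin{remark}
The conditions of Theorem~\ref{main} are strictly stronger than those of
Theorem~\ref{affine}. Let $A$ be the normal cone operator of the positive cone $P$ of
$\ell^2$. Then $\dom F_A$ contains $P\times(-P)$, which spans $E$. But
$\ic P=\varnothing$, so \eqref{hyp} fails for some $B$ by Corollary~\ref{C:ex}(i).

Neither set of conditions can be read off from $\dom A$ and $\ran A$ in general. On
$X=\ell^2\times\ell^2$ the identity satisfies both. The bijection
$A(x_1,x_2):=(-x_2,x_1)$ satisfies neither, since $\dom F_A=\gra A$.
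\end{remark}

We next show that condition (v) of Theorem~\ref{main} never holds in a nonreflexive
space. The proof uses a triangular system of the kind introduced by James \cite{James}.
Building skew operators from such a pattern goes back to Gossez \cite{Gossez}; see also
\cite{BBWY}.

\begin{theorem}\label{nonrefl}
Let $X$ be nonreflexive, let $A\colon X\To X^*$ be maximal monotone, and let
$p\notin\gra A$. Then $p\notin D(A,L)$ for some maximal monotone linear relation $L$.
\end{theorem}

\begin{proof}
We may assume \eqref{normal} and, by Proposition~\ref{P:bad}, that $0\notin Z(G)$.

We first show that $\wcl{K}\not\subseteq E$. Otherwise $Z(G)\subseteq E\setminus\{0\}$,
and Proposition~\ref{P:good} applies. The closed subspace
$X_0:=\{x\in X\mid(x,0)\in N^\perp\}$ has finite codimension in $X$. By \eqref{ball}, the
weak$^*$ closure of $\mathbb B_{X_0}$ in $X^{**}$ lies in $X$. So $X_0$ is reflexive, and
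hence so is $X$, a contradiction.

Let $m=a-p$ with $a\in G$ and $q(m)\leq0$. For $e\in K$ we have
$\fl{e}{a}\leq1+q(a)\leq1+\fl{m}{p}$, and so $\fl{m}{e-p}\leq1+\|p\|$. Put
$\lambda:=(2+\|p\|)/|q(p)|$ and $V:=K-(1+\lambda)p$. By \eqref{key},
\begin{equation}\label{neg}
m\in G-p,\quad q(m)\leq0\quad\Longrightarrow\quad\sup_{v\in V}\fl{m}{v}\leq-1.
\end{equation}

Choose $z=(x^{**},x^*)\in\wcl{V}$ with $\delta:=\dist(x^{**},X)>0$. We construct
$t_k\in X^*$ and $e_k=(x_k,x_k^*)\in E$ by induction. On the annihilator of
$x_1,\dots,x_{k-1}$ in $X^*$, the norm of $x^{**}$ is at least $\delta$. So there is $t_k$
with
\[
\|t_k\|\leq2/\delta,\qquad\scal{x^{**}}{t_k}=1,\qquad\scal{x_l}{t_k}=0\quad(l<k).
\]
By Lemma~\ref{L:sel}, there is $e_k$ with
\[
\dist(e_k,V)<1/k,\qquad\scal{x_k}{t_l}=1\quad(l\leq k),\qquad
\fl{e_l}{e_k}=\fl{e_l}{z}\quad(l<k).
\]
The sequence $y_k^*:=q(e_k)(t_k-t_{k+1})+\fl{e_k}{z}t_{k+1}$ is bounded, and
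\[
\scal{x_l}{y_k^*}=
\begin{cases}0,&l<k;\\ q(e_k),&l=k;\\ \fl{e_k}{e_l},&l>k.\end{cases}
\]
So the vectors $s_k:=e_k-(0,y_k^*)$ satisfy $\fl{s_k}{s_l}=0$ for all $k,l$. Moreover,
$y_k^*\to0$ pointwise on the closed span $X_1$ of the $x_l$.

Let $S$ be spanned by the $s_k$ and by all $(0,y^*)$ with $y^*|_{X_1}=0$. Then $q=0$ on
$S$. Let $L$ be given by Lemma~\ref{L:ext}. If $m=(y,y^*)\in\gra(-L)$, then $q(m)\leq0$
and $m\in S^\perp$. Hence $y\in X_1$ and $\fl{m}{e_k}=\scal{y}{y_k^*}\to0$. By
\eqref{neg}, $m\notin G-p$. Thus $p\notin D(A,L)$.
\end{proof}

Finally, we allow nonlinear partners in condition (v). The G\r{a}rding inequality is then
replaced by coercivity with respect to a point.

\begin{theorem}\label{coercive}
Let $A\colon X\To X^*$ be maximal monotone. The following are equivalent.
\begin{enumerate}
\item Some $p\notin\gra A$ lies in $D(A,B)$ for every maximal monotone $B$ with $0\in B0$.
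\item $X$ is reflexive and $\inte\dom F_A\neq\varnothing$.
\item $X$ is reflexive, and there are $e\in E$, $r>0$ and $\gamma\in\RR$ such that
$q(a-e)\geq r\|a\|-\gamma$ for all $a\in\gra A$.
\end{enumerate}
\end{theorem}

\begin{proof}
The inequality in (iii) says that $F_A\leq\gamma+q(e)$ on $e+r\mathbb B_E$. Since $F_A$ is
continuous on the interior of its domain, (ii)$\Leftrightarrow$(iii).

(ii)$\Rightarrow$(i): If $0\in B0$, then Fact~\ref{F:yao} gives
\[
\inte\dom F_A\subseteq\inte\big[\dom F_A-\dom\widehat{F_B}\big]\subseteq D(A,B).
\]
A monotone graph contains no ball, so $\inte\dom F_A\not\subseteq\gra A$.

(i)$\Rightarrow$(ii): By Theorem~\ref{nonrefl}, $X$ is reflexive. We may assume
\eqref{normal}. By Proposition~\ref{P:bad}, $0\notin Z(G)$. In view of \eqref{ball}, it
suffices to show that $N=\{0\}$. Suppose that $0\neq z\in N$.

Case 1: $\fl{z}{p}\neq0$. Lemma~\ref{L:ext} with $S=\RR z$ gives $L$ such that
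$D(A,L)\subseteq\{z\}^\perp$. This contradicts (i).

Case 2: $\fl{z}{p}=0$. The vectors $z$ and $p$ are linearly independent, so there is
$w\in E$ with $\fl{w}{z}=1$ and $\fl{w}{p}=0$. Replacing $w$ by $w-q(w)z$, we may assume
$q(w)=0$. Put $z_t:=z+tp-t^2q(p)w$. Then
\[
\fl{z_s}{z_t}=-(s-t)^2q(p)\geq0,\qquad\forall s,t\in\RR.
\]
Hence $q(\lambda z_s-\mu z_t)\leq0$ for all $\lambda,\mu\geq0$. By Zorn's lemma, there is a
maximal monotone $B$ such that $\gra(-B)$ contains $\lambda z_t$ for all $\lambda\geq0$ and
$t\in\RR$. In particular, $0\in B0$.

By (i), there is $m\in(G-p)\cap\gra(-B)$. Letting $\lambda\to\infty$ in
$q(m-\lambda z_t)\leq0$ gives $\fl{m}{z_t}\geq0$. Since $\fl{m}{z}=0$, this reads
\[
t\fl{m}{p}\geq t^2q(p)\fl{m}{w},\qquad\forall t\in\RR.
\]
Thus $\fl{m}{p}=0$, which contradicts \eqref{key}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACE} W.\ Arendt, I.\ Chalendar and R.\ Eymard, Galerkin approximation of linear
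problems in Banach and Hilbert spaces, \emph{IMA J.\ Numer.\ Anal.} 42 (2022), 165--198.

\bibitem{BBWY} H.H.\ Bauschke, J.M.\ Borwein, X.\ Wang and L.\ Yao, Construction of
pathological maximally monotone operators on non-reflexive Banach spaces,
\emph{Set-Valued Var.\ Anal.} 20 (2012), 387--415.

\bibitem{Bor} J.M.\ Borwein, Maximal monotonicity via convex analysis,
\emph{J.\ Convex Anal.} 13 (2006), 561--586.

\bibitem{BLM} J.M.\ Borwein, Y.\ Lucet and B.\ Mordukhovich, Compactly epi-Lipschitzian
convex sets and functions in normed spaces, \emph{J.\ Convex Anal.} 7 (2000), 375--393.

\bibitem{Fitz} S.\ Fitzpatrick, Representing monotone operators by convex functions,
\emph{Proc.\ Centre Math.\ Anal.\ Austral.\ Nat.\ Univ.} 20 (1988), 59--65.

\bibitem{Gossez} J.-P.\ Gossez, On the range of a coercive maximal monotone operator in a
nonreflexive Banach space, \emph{Proc.\ Amer.\ Math.\ Soc.} 35 (1972), 88--92.

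\bibitem{James} R.C.\ James, Weak compactness and reflexivity, \emph{Israel J.\ Math.} 2
(1964), 101--119.

\bibitem{ML} J.-E.\ Mart\'{\i}nez-Legaz, Some generalizations of Rockafellar's
surjectivity theorem, \emph{Pac.\ J.\ Optim.} 4 (2008), 527--535.

\bibitem{Si} S.\ Simons, \emph{From Hahn--Banach to Monotonicity}, Lecture Notes in
Mathematics 1693, Springer, 2008.

\bibitem{SZ} S.\ Simons and C.\ Z\u{a}linescu, Fenchel duality, Fitzpatrick functions and
maximal monotonicity, \emph{J.\ Nonlinear Convex Anal.} 6 (2005), 1--22.

\bibitem{Yao} L.\ Yao, An affirmative answer to a problem posed by Z\u{a}linescu,
arXiv:0911.2001 (2009).

\bibitem{Zali} C.\ Z\u{a}linescu, A new convexity property for monotone operators,
\emph{J.\ Convex Anal.} 13 (2006), 883--887.

\end{thebibliography}

\end{document}
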